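# Zero, One, or a Majority: Honest Sensors Needed for Local Stroboscopic Stabilization of Generic Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many of a nonlinear plant's $p$ sensors must be honest when the controller does not know which ones they are. We consider smooth discrete-time plants with invertible state Jacobian, sensors with nonzero gradient at the equilibrium, and small bounded noise. The goal is local exponential stabilization with Hölder gain, measured at the multiples of a period chosen by the designer. Under one rank condition, which is open and dense, the number of honest sensors needed is $0$, $1$ or $\lfloor p/2\rfloor+1$. Thus a generic plant that tolerates attacks on half of its sensors tolerates attacks on all but one, even if the attacked set changes at every step. The three cases are characterized exactly by the Jacobians along trajectories that start and end at the equilibrium. No sensor is needed if one such Jacobian shortens every vector. Otherwise, one sensor suffices if and only if every vector is shortened by some such Jacobian. We illustrate the second case on an incrementally unstable single-input plant.

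## I. Introduction

An attacker who falsifies measurements can turn a feedback controller against its plant. Khazraei and Pajic [1], [2] showed this for general nonlinear dynamics. If the plant is incrementally unstable, the closed loop is incrementally exponentially stable, and all sensors are compromised, then a stealthy attack can drive the state arbitrarily far. Their attacker reports the output of a second copy of the plant that receives the same input. For a designer, the next question is how many sensors must remain honest for control to be possible.

The standard requirement is an honest majority. For linear time-invariant (LTI) plants, the initial state cannot be reconstructed once half of the sensors are attacked, and a separation principle ties resilient stabilization to reconstruction [3]; see also [4]. Secure nonlinear estimators use the same redundancy [5]. Tan, Ong, Tabuada and Ames [6], [7] treat more severe attacks by enforcing safety for every state that is consistent with the data. For nonlinear plants, their guarantee in this regime assumes that a suitable common input always exists.

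With more compromised sensors, the attacker can simulate more copies of the plant, and one input must control all of them. Each additional copy could therefore impose a new condition. Generic controllability of finite ensembles is known for driftless continuous-time systems [8]. Here, however, the plant may be exponentially unstable, the inputs are bounded, and the attacker can place the copies arbitrarily close together.

We show that, for generic plants, the condition for two copies is already the condition for any finite number of them. Our contributions are the following.

- Under a second-order rank condition, we give necessary and sufficient conditions for resiliency to $q$ attacked sensors out of $p$, for every $q$ and $p$ (Theorem 1). Apart from the rank condition, they involve only the variational equation of a single copy.
- We show that the rank condition is open and dense (Theorem 2). For planar single-input plants, each of the three possible answers occurs on an open set (Section VI).

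The results are local and concern bounded noise. Stability is measured every $T$ steps. In between, the plant may make planned excursions, as in vibrational control [9]; Remark 1 explains why these are needed. Input constraints are allowed throughout, while state constraints are covered only in the sufficiency direction (Corollary 1).

Several ideas come from elsewhere. We use the two-copy attack of [1], and we control a list of plausible states as in [6], [7]. The distinction between pointwise and uniform contraction is known for sets of matrices [10]. Lemma 1 is a maximal-rank argument from accessibility theory [11], and Lemma 2 uses interpolation of Kergin type [12]. Our use of a saddle is inspired by the construction of high-order tangencies in [13]. Lemma 6 is an elementary instance of the theory of invariant control sets [14], and Section V-D uses Yomdin's rescaling [15].

Section II collects preliminaries. Sections III and IV give the model and the resiliency requirement. Section V contains the results and proofs, Section VI a case study, and Section VII concluding remarks.

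*Notation.* We write $\|\cdot\|$ for the Euclidean or induced norm, and $B_r$ for the closed ball of radius $r$ about $0$. The $C^N$ norm of a map on a set is the largest supremum norm of its derivatives of orders $0,\dots,N$. The Taylor polynomial of $\varphi$ at $0$ of degree $N$, including its constant term, is $j^N\varphi$. Smooth means $C^\infty$. The constant $C$ may change from line to line.

## II. Preliminaries

Let $n\ge2$, and let $U\subseteq\mathbb R^m$ be an open set containing $0$. Throughout, $f:\mathbb R^n\times U\to\mathbb R^n$ is smooth, $f(0,0)=0$, and $D_xf$ is invertible everywhere.

A *word* is a finite input sequence $\omega=(u_0,\dots,u_{T-1})\in U^T$. Its map is
$$\varphi_\omega=f(\cdot,u_{T-1})\circ\cdots\circ f(\cdot,u_0).$$
The word is a *loop* if $\varphi_\omega(0)=0$, and its *Jacobian* is then $J_\omega=D\varphi_\omega(0)$. A single zero input is a loop.

**Definition 1.** A loop $\omega\in U^T$ is *$N$-regular* if the map $\omega'\mapsto j^N\varphi_{\omega'}$, from $U^T$ to the polynomial maps of degree at most $N$, has surjective derivative at $\omega$. The plant is *regular* if it has a 2-regular loop.

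**Definition 2.** The plant is *pointwise contracting* (PC) if for every $\xi\ne0$ there is a loop $\omega$ with $\|J_\omega\xi\|<\|\xi\|$. It is *uniformly contracting* (UC) if there is a loop with $\|J_\omega\|<1$.

For a given $N\ge1$, let $\Sigma_T$ be the set of Jacobians of $N$-regular loops of length $T$, and let $\Sigma=\bigcup_T\Sigma_T$. The chain rule and the implicit function theorem give three facts.

- **(F1)** Concatenating an $N$-regular loop with any loop, in either order, gives an $N$-regular loop.
- **(F2)** Each $\Sigma_T$ is open.
- **(F3)** If $\omega$ is $N$-regular and $\xi$ is small, there are words that steer $0$ to $\xi$ and $\xi$ to $0$. They tend to $\omega$ as $\xi\to0$.

Regularity of a loop does not depend on the coordinates near $0$. We also use two classical results.

*Sternberg's theorem* [16]. Let $\varphi$ be a smooth local diffeomorphism fixing $0$. Suppose the eigenvalues of $D\varphi(0)$ are nonresonant: $\lambda_i\ne\lambda_1^{\alpha_1}\cdots\lambda_n^{\alpha_n}$ for all $i$ and all nonnegative integers $\alpha_j$ with sum at least 2. Then $\varphi$ is linear in some smooth chart at $0$.

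*The Landau–Kolmogorov inequality.* If $c:[-1,1]\to\mathbb R^n$ satisfies $\sup\|c\|\le\epsilon\le1$ and $\sup\|c^{(\ell)}\|\le1$, then
$$\sup\|c^{(j)}\|\le C_\ell\,\epsilon^{1-j/\ell},\qquad 0<j<\ell. \tag{1}$$

## III. System Model

*1) Plant.* The plant has $p\ge2$ scalar sensors and evolves as
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t. \tag{2}$$
Each component $h_i$ is smooth and satisfies $Dh_i(0)\ne0$. The initial state and the noise are arbitrary subject to
$$\|x_0\|\le\delta,\qquad \|w_t\|\le\sigma,\qquad \|v_t\|\le\sigma. \tag{3}$$

*2) Control unit.* The controller receives signals $y^c_t$ and chooses $u_t$ as any function of $y^c_0,\dots,y^c_t$. It knows $f$, $h$, $\delta$, $\sigma$ and the number $q$ below.

*3) Attack model.* The received signal is $y^c_t=y_t+a_t$, where $a_t$ is supported on a set $\mathcal K_t$ of at most $q$ sensors. The set and the injected values are otherwise arbitrary. In particular, the attacker may know the controller, the state and the noise.

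Our controllers allow $\mathcal K_t$ to change at every step, while our impossibility proofs use a constant set. The results therefore hold for both fixed and moving attacks.

## IV. Formalizing Resiliency Requirements

An alarm alone does not keep an unstable plant under control. We therefore require a guarantee against all attacks, whether stealthy or not.

**Definition 3.** The system (2) is *$q$-resilient* if there are a period $T\ge1$, a compact set $U_0\subset U$, and constants $C,\delta_0>0$, $\rho\in(0,1)$, $\gamma\in(0,1]$ with the following property. For every $\delta\in(0,\delta_0]$ and $\sigma\in[0,\delta_0]$, some controller with values in $U_0$ ensures
$$\|x_{kT}\|\le C\,(\delta\rho^k+\sigma)^\gamma\qquad\text{for all }k\ge0, \tag{4}$$
under (3) and under every attack on at most $q$ sensors.

The *number of honest sensors needed* is the least value of $p-q$ for which the system is $q$-resilient.

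Since $U_0$ is compact, (4) also bounds the state at all intermediate times. Hence no admissible attack can have the unbounded impact studied in [1].

## V. Resiliency Analysis of Nonlinear Systems

**Theorem 1.** *Let the plant (2) be regular.*

1. *If $q<p/2$, the system is $q$-resilient, with $\gamma=1$.*
2. *If $p/2\le q\le p-1$, the system is $q$-resilient if and only if the plant is PC.*
3. *The system is $p$-resilient if and only if the plant is UC.*

*Consequently, the number of honest sensors needed is $0$ if the plant is UC, $1$ if it is PC but not UC, and $\lfloor p/2\rfloor+1$ otherwise.*

**Theorem 2.** *Regularity persists under sufficiently $C^3$-small perturbations within the class of Section II. Every plant in this class can be made regular by a compactly supported perturbation that is arbitrarily small in $C^\infty$.*

The main step is to steer any $N$ nearby states toward the origin with one input. We do so by placing them, one at a time, on the stable manifold of a loop.

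### A. Consequences of Regularity

Let $\mathfrak g_N$ be the Lie algebra of vector fields vanishing at $0$, modulo terms of degree greater than $N$. Fix finitely many smoothly parametrized families of loops, and call any concatenation of their members a *product*. For a product $b$, let $V(b)\subseteq\mathfrak g_N$ be the span of the fields $(D\varphi_b)^{-1}\partial_s\varphi_b$, where $s$ ranges over the parameters of its factors. Write $\varphi^*X=(D\varphi)^{-1}X\circ\varphi$.

**Lemma 1.** *(a) There is a product $a$ such that $W=V(a)$ is a Lie algebra, contains every $V(b)$, and satisfies $\varphi_b^*W=W$ for every product $b$.*

*(b) A regular plant has an $N$-regular loop for every $N\ge2$.*

*Proof.* (a) If $ab$ denotes $a$ followed by $b$, then
$$V(ab)=V(a)+\varphi_a^*V(b).$$
Choose $a$ so that $W=V(a)$ has maximal dimension. Then $\varphi_a^*V(b)\subseteq W$ for all $b$. Taking $b=a$ gives $\varphi_a^*W=W$, and hence $V(b)\subseteq W$ for all $b$.

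Next, $\varphi_b^*W\subseteq V(ba)\subseteq W$, with equality by dimension. For $Y\in W$, differentiate the relation $\varphi_b^*Y\in W$ in the parameters of $b$, at $b=a$. This gives $[X,\varphi_a^*Y]\in W$ for all $X\in W$, so $W$ is a Lie algebra.

(b) The loops near a 2-regular loop form a manifold, and we apply (a) to this family. By 2-regularity, every linear or homogeneous quadratic field is the lowest-order term of an element of $W$.

Brackets of quadratic fields with fields of degree $d\ge2$ span the fields of degree $d+1$. Indeed, for $l\ne i$ and $|\beta|=d$,
$$[x_jx_l\partial_j,\;x^\beta\partial_i]=(\beta_j-\delta_{ij})\,x_lx^\beta\partial_i,$$
where $\delta_{ij}$ is the Kronecker symbol. The coefficient is nonzero for some $j$. This gives every monomial field except the fields $x_i^{d+1}\partial_i$, which follow from
$$[x_i^d\partial_l,\;x_ix_l\partial_i]=x_i^{d+1}\partial_i-d\,x_i^dx_l\partial_l .$$
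Thus $W=\mathfrak g_N$. Variations of $a$ among loops therefore produce all changes of $j^N\varphi_a$ with zero constant term. Unrestricted variations of its last factor change the constant term arbitrarily. Hence $a$ is $N$-regular. ∎

The next lemma says that, on $N$ points, the controller can reproduce any small perturbation of a regular loop exactly. No separation between the points is required.

**Lemma 2.** *Let $\omega$ be $N$-regular, and fix a compact neighborhood of $\omega$ among words. There is $\eta>0$ with the following property. Suppose $r\le\eta$, and $\psi$ is smooth with $\psi(0)=0$ and $\|\psi-\varphi_\omega\|_{C^N(B_r)}\le\eta$. Then, for any $\xi_1,\dots,\xi_N\in B_r$, some loop $\omega'$ in the neighborhood satisfies $\varphi_{\omega'}(\xi_i)=\psi(\xi_i)$ for all $i$.*

*Proof.* Put $\xi_0=0$ and assume $r\le1$. A smooth map $F$ on $B_r$ can be written as
$$F(x)=F(\xi_0)+\sum_j(x-\xi_0)_jF_j(x),\qquad F_j(x)=\int_0^1\partial_jF\big(\xi_0+s(x-\xi_0)\big)\,ds .$$
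Expand each $F_j$ in the same way at $\xi_1$, and continue. At $\xi_N$, keep only the values. The result is a polynomial $\mathcal IF$ of degree at most $N$, linear in $F$, that agrees with $F$ at $\xi_0,\dots,\xi_N$. Its coefficients are bounded by $C\|F\|_{C^N(B_r)}$, where $C$ depends only on $n$ and $N$.

Let $\theta$ range over a small closed ball $\Theta$ of polynomial maps of degree at most $N$ with zero constant term. Regularity gives a smooth family of loops $\omega(\theta)$ in the chosen neighborhood such that
$$\varphi_{\omega(\theta)}=\varphi_\omega+\theta+R_\theta,\qquad j^NR_\theta=0 .$$
By Taylor's theorem, $\|R_\theta\|_{C^N(B_r)}\le Cr$. For small $\eta$, the continuous map $\theta\mapsto\mathcal I(\psi-\varphi_\omega-R_\theta)$ therefore sends $\Theta$ into itself. Brouwer's theorem gives a fixed point $\theta$, and $\omega'=\omega(\theta)$ has the required property. ∎

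In the next two lemmas the plant is regular and $N\ge2$ is fixed.

**Lemma 3.** *The set $\Sigma$ contains a matrix $P$ with eigenvalues $\lambda_1>\dots>\lambda_n>0$. Let $e_1,\dots,e_n$ be corresponding eigenvectors. There is a length $T_1$ such that every vector is mapped into $\mathbb Re_1$ by some element of $\Sigma_{T_1}$.*

*Proof.* By Lemma 1, (F1) and (F2), $\Sigma$ is a nonempty open semigroup. It contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Some power of this matrix is diagonalizable with positive eigenvalues, and a small perturbation of that power gives $P$.

For each unit vector $\xi$, choose $P'$ near $P$ so that the $e_1$-coordinate of $P'\xi$ is bounded away from zero, uniformly in $\xi$. For a large $j$ independent of $\xi$, the line through $P^jP'\xi$ is close to $\mathbb Re_1$. A final factor $P''$ near $P$ maps it onto $\mathbb Re_1$. By (F2), all $j+2$ factors come from loops of one length. ∎

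**Lemma 4.** *If the plant is PC, there are $T$ and an $N$-regular loop $g$ of length $T$ with the following properties.*

*(a) In a smooth chart $x=(x^s,x^u)$ at $0$, the map $\varphi_g$ equals $\Lambda=\operatorname{diag}(\Lambda_s,\Lambda_u)$, where $\|\Lambda_s\|,\|\Lambda_u^{-1}\|\le\lambda<1$.*

*(b) Every vector is mapped into $E^s=\{x^u=0\}$ by some element of $\Sigma_T$.*

*Proof.* By compactness of the sphere, finitely many loops suffice to shorten every vector by a common factor less than 1. Iterating, and then appending an $N$-regular loop, we get a finite set $\mathcal M\subset\Sigma$ such that every vector is at least halved by some member.

Starting from $\xi_0=e_1$, choose $M_j\in\mathcal M$ so that $\xi_j=M_j\xi_{j-1}$ satisfies $\|\xi_j\|\le\|\xi_{j-1}\|/2$. The directions of the $\xi_j$ accumulate. Hence there are $1\le i<j$ and a rotation $Q$ taking the direction of $\xi_j$ to that of $\xi_i$, with $Q$ so close to the identity that $Q\mathcal M\subset\Sigma$. The matrix $\Lambda_0=QM_j\cdots M_{i+1}\in\Sigma$ has eigenvector $\xi_i$, with eigenvalue in $(0,1/2]$.

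Each resonance relation holds for $s\Lambda_0$ for at most one $s>0$. Choose $s$ near 1 so that $s\Lambda_0\in\Sigma$ is nonresonant. It has no eigenvalue $\mu$ of modulus one, since $\mu=\mu^2\bar\mu$ would be a resonance. Sternberg's theorem and a linear change of coordinates give (a) for the corresponding loop.

The vector $\xi_i=M_i\cdots M_1e_1$ is a stable eigenvector. By Lemma 3, (b) therefore holds for some length. It then holds for every greater length, by prefixing zero inputs. Take $T$ to be a large multiple of the length of the loop just constructed, and let $g$ be the corresponding repetition of that loop. ∎

### B. Steering Many States with One Input

**Lemma 5.** *Let the plant be regular and PC, let $N\ge2$, and take $T$ from Lemma 4. There are a compact set of loops of length $T$ and constants $C,b>0$ such that the following holds for all small $d$. For any $N$ points in $B_d$, some concatenation of at most $C\log(1/d)$ of these loops keeps all the points in $B_{Cd^b}$ after each loop, and leaves them in $B_{Cd^3}$ after the last.*

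*Proof.* We work in the chart of Lemma 4, which changes distances by a bounded factor. If there is no $x^u$ component, it suffices to repeat $g$. Otherwise $\|\Lambda\|>1$.

For each unit vector $\xi$, Lemma 4(b) gives an $N$-regular loop whose map has an $x^u$ component $H$ with $DH(0)\xi=0$. Let $\eta$ be the constant of this loop in Lemma 2. Then
$$\|H(z)\|\le\tfrac12\eta\|z\| \tag{5}$$
for all small $z$ with direction near $\xi$. By compactness, we can fix finitely many such loops so that every small $z$ satisfies (5) for one of them.

The construction proceeds in stages. At the start of a stage, the points $\xi_1,\dots,\xi_N$ lie in a small ball $B_r$. Let $I=\{i:\xi_i\in E^s\}$, and put $R=r^{1/K}$ for a constant $K>1$ chosen below. Let $\tau_*$ be the least integer with $2\lambda^{\tau_*}\le d^3$.

Suppose first that $\|\Lambda^j\xi_i\|<R$ for all $i$ and all $j\le2\tau_*$. Then both components of $\Lambda^{\tau_*}\xi_i$ have norm at most $\lambda^{\tau_*}$. We apply $g$ exactly $\tau_*$ times and stop.

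Otherwise, let $\tau\le2\tau_*$ be the first time at which some point $z=\Lambda^\tau\xi_{i_*}$ has norm at least $R$. Then $i_*\notin I$, and all points $\Lambda^\tau\xi_i$ lie in $B_{\|\Lambda\|R}$. Since $\|\Lambda\|^\tau\ge R/r$,
$$\lambda^\tau\le R^{(K-1)\nu},\qquad \nu=\frac{\log(1/\lambda)}{\log\|\Lambda\|}>0. \tag{6}$$
We will use $\tau+1$ loops to place all points indexed by $I\cup\{i_*\}$ on $E^s$, while keeping every point in $B_{CR}$.

*Step 1: a surface through $0$ and $z$.* Choose a loop satisfying (5) at $z$. With $l(x)=\langle z,x\rangle/\|z\|^2$ and $\kappa\in[0,R^2]$, define
$$\tilde H(x)=H(x)-l(x)H(z)+\kappa\big(1-l(x)\big)x^u .$$
Then $\tilde H(0)=\tilde H(z)=0$, and
$$\|\tilde H-H\|_{C^N(B_{2\|\Lambda\|R})}\le\eta/2+CR. \tag{7}$$
We have $\partial_{x^u}\tilde H(0)=Z+\kappa\,\mathrm{Id}$, where $Z$ is bounded and independent of $\kappa$. Choose $\kappa$ so that $-\kappa$ is at distance at least $R^2/(4n)$ from every eigenvalue of $Z$. By Cramer's rule, the inverse of $Z+\kappa\,\mathrm{Id}$ has norm at most $\beta=CR^{-2n}$.

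The derivatives of $\tilde H$ up to order $N+1$ are uniformly bounded on a fixed ball. The contraction proof of the implicit function theorem therefore gives a map $G$ on $\{\|x^s\|\le\beta^{-2}/C\}$ with
$$G(0)=0,\qquad \tilde H(x^s,G(x^s))=0,$$
and with $\|(\partial_{x^u}\tilde H)^{-1}\|\le2\beta$ along its graph. Repeated differentiation gives $\|D^jG\|\le C\beta^{2j-1}$ for $1\le j\le N$. Thus, with $c=4nN+1$ and $R$ small,
$$\|G\|_{C^N(B_{R^c})}\le R^{-c}. \tag{8}$$
Fix $K$ so that $K>c+N+1$ and $(K-1)\nu>c+1$.

*Step 2: moving the points of $I$ onto this surface.* On $B_r$, define
$$\psi_1(x)=\Lambda\big(x^s,\;x^u+\Lambda_u^{-\tau}G(\Lambda_s^\tau x^s)\big).$$
By (6) and (8), $\|\psi_1-\Lambda\|_{C^N(B_r)}\le C\lambda^\tau R^{-c}\le CR$. Lemma 2 provides a loop that acts as $\psi_1$ on all $N$ points. Apply it, followed by $\tau-1$ copies of $g$.

After $j$ of these loops, $1\le j\le\tau$, point $i$ is at
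$$\Lambda^j\xi_i+\big(0,\;\Lambda_u^{j-\tau}G(\Lambda_s^\tau\xi_i^s)\big).$$
The second term has norm at most $R^{K-c}$. At $j=\tau$, the points of $I$ lie on the graph of $G$, inside $B_{2R^{K-c}}$. Point $i_*$ is at some $\tilde z$ with $\|\tilde z-z\|\le R^{K-c}$, so $\|\tilde H(\tilde z)\|\le CR^{K-c}$.

*Step 3: returning to $E^s$.* Fix a smooth function $\chi$ supported in $B_{1/2}$ with $\chi(0)=1$, and set
$$\hat H(x)=\tilde H(x)-\chi\Big(\frac{x-\tilde z}{R}\Big)\tilde H(\tilde z).$$
For small $R$, the correction vanishes on $B_{2R^{K-c}}$. Hence $\hat H$ vanishes at $0$, at the points of $I$, and at $\tilde z$. The correction has $C^N$ norm at most $CR^{K-c-N}\le CR$.

Take the map of the loop chosen in Step 1 and replace its component $H$ by $\hat H$. By (7), Lemma 2 applies to this map on $B_{2\|\Lambda\|R}$, which contains all the points. The resulting loop completes the stage.

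Every such stage enlarges $I$. Once all points lie on $E^s$, the stopping case applies. There are thus at most $N+1$ stages, each with at most $2\tau_*+1$ loops. The radii satisfy $r_0\le Cd$ and $r_{j+1}=Cr_j^{1/K}$. They are all at most $Cd^b$, where $b=K^{-N-1}$, so every smallness requirement holds for small $d$. ∎

### C. Sufficiency in Theorem 1

If the plant is UC, repeat a loop with $\|J_\omega\|<1$. Near the origin this gives $\|x_{(k+1)T}\|\le\rho\|x_{kT}\|+C\sigma$ with $\rho<1$, which implies (4) for $q=p$.

The other two controllers operate in rounds, each beginning with an observation phase.

*Observation phase.* Fix $T$ with $\Sigma_T\ne\emptyset$. For $\iota=(i_1,\dots,i_n)\in\{1,\dots,p\}^n$, consider the matrix with rows
$$Dh_{i_j}(0)\,M_j\cdots M_1,\qquad j=1,\dots,n.$$
Its determinant is a nonzero polynomial in $M_1,\dots,M_n$, because the partial products can be arbitrary invertible matrices. Choose $M_1,\dots,M_n\in\Sigma_T$ so that all $p^n$ determinants are nonzero.

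The controller applies the corresponding loops and reads the sensors after each one. Let $O_\iota(x)\in\mathbb R^n$ list the noise-free readings of sensor $i_j$ after loop $j$, when the round starts at $x$. On a fixed small ball,
$$\|x-x'\|\le C\,\|O_\iota(x)-O_\iota(x')\|\qquad\text{for every }\iota. \tag{9}$$
An honest reading differs from its noise-free value by at most $C_1\sigma$, for a constant $C_1$.

*The case $q<p/2$.* Choose a point $\zeta$ of the fixed ball that predicts at least $p-q$ readings to within $C_1\sigma$ at each of the $n$ times. The true starting state $x$ is one such point. Since $2q<p$, at each time some reading is predicted by both $\zeta$ and $x$. Thus (9) gives $\|\zeta-x\|\le C\sigma$.

Propagate $\zeta$ through the observation phase, and steer the result to $0$ by a word of length $T$ from (F3). At multiples of $T$ in this round, the true state has norm at most $C(\|x\|+\sigma)$. At the end it has norm at most $C\sigma$. Repeating the round proves (4) with $\gamma=1$.

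*The case $q\le p-1$, for a PC plant.* Apply Lemma 5 with $N=p^n$, and use its $T$ in the observation phase. Suppose a round starts with $\|x\|\le d$, where $d$ is known and small.

For each $\iota$, choose $\zeta_\iota\in B_d$ to minimize the distance between $O_\iota(\zeta_\iota)$ and the corresponding received readings. At least one sequence $\iota$ consists entirely of honest readings. For it, (9) gives $\|\zeta_\iota-x\|\le C\sigma$.

Propagate all $N$ candidates through the observation phase. They now lie in $B_{Cd}$, and we apply the loops that Lemma 5 provides for them. The round lasts $O(\log(1/d))$ steps, and $f$ is Lipschitz on a compact neighborhood of the candidate trajectories. Hence there is a constant $c_1$ such that, if $\sigma\le d^{c_1+3}$, the true state stays within $\sigma d^{-c_1}\le d^3$ of the honest candidate.

Under this condition, the true state lies in $B_{Cd^b}$ at every multiple of $T$ in the round. It ends in $B_{Cd^3}\subseteq B_{d^2}$. We may therefore run round $j$ with
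$$d_j=\max\{\delta^{2^j},\ \sigma^{1/(c_1+3)}\},\qquad j=0,1,\dots$$

Let time $kT$ belong to round $j$. If $d_j=\delta^{2^j}$, summing the lengths of the rounds gives $k\le C_2\log(1/d_j)$ for a constant $C_2$. Then $d_j\le e^{-k/C_2}$ and $d_j\le\delta$, so $d_j\le(\delta e^{-k/C_2})^{1/2}$. Otherwise $d_j=\sigma^{1/(c_1+3)}$. In both cases, $\|x_{kT}\|\le Cd_j^b$ gives (4), with $\rho=e^{-1/C_2}$ and $\gamma=b/(c_1+3)$. ∎

This controller never has to decide which sensors are honest.

**Corollary 1.** *Let $\mathbf S$ be an open safe set containing $0$. Suppose a 2-regular loop, and loops witnessing PC, can be chosen with their trajectories from $0$ inside $\mathbf S$. Then, for small $\delta$ and $\sigma$, a controller achieves (4) against attacks on $p-1$ sensors and keeps $x_t\in\mathbf S$ for all $t$.*

*Proof.* Staying in $\mathbf S$ is preserved by concatenation and by small changes of a loop. The construction can therefore be carried out with a compact set of loops inside $\mathbf S$. Between times $kT$ and $(k+1)T$, the state is within $C(\|x_{kT}\|+\sigma)$ of the trajectory of the current loop. ∎

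### D. Necessity in Theorem 1

Take $N=2$, and let $P$ be as in Lemma 3. Define
$$\mathcal O=\{sMe_1:\ M\in\Sigma,\ s\ne0\},\qquad \mathcal C=\overline{\mathcal O}.$$
The cone $\mathcal O$ is open by (F2). Both cones are invariant under every loop Jacobian by (F1).

**Lemma 6.** *For some $k\in\{1,\dots,n\}$, the subspaces $E=\operatorname{span}(e_1,\dots,e_k)$ and $F=\operatorname{span}(e_{k+1},\dots,e_n)$ satisfy $E\setminus\{0\}\subset\mathcal O$ and $F\cap\mathcal C=\{0\}$.*

*Proof.* Any nonzero $\xi\in\mathcal C$ equals $Q\xi'$ with $\xi'\in\mathcal O$ and $Q$ so close to the identity that $PQ\in\Sigma$. Hence
$$P(\mathcal C\setminus\{0\})\subset\mathcal O. \tag{10}$$

Let $k$ be the least codimension of a subspace $F'$ with $F'\cap\mathcal C=\{0\}$. This condition on $F'$ is open, so we may assume $F'\cap E=\{0\}$. The subspaces $P^{-j}F'$ also meet $\mathcal C$ only at $0$, and they converge to $F$. Thus $F$ misses the open set $\mathcal O$. Since $PF=F$, (10) gives $F\cap\mathcal C=\{0\}$.

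Now let $e\in E\setminus\{0\}$. By minimality of $k$, the subspace $\mathbb RP^{-j}e+F$ contains a nonzero vector $\alpha_j+\beta_j\in\mathcal C$, with $\alpha_j\in\mathbb RP^{-j}e$ and $\beta_j\in F$. Since the closed cone $\mathcal C$ meets $F$ only at $0$, we have $\|\beta_j\|\le C\|\alpha_j\|$. The eigenvalues of $P$ on $E$ exceed those on $F$, so the lines through $P^j(\alpha_j+\beta_j)$ converge to $\mathbb Re$. Hence $E\subset\mathcal C$. As $PE=E$, (10) completes the proof. ∎

*Necessity of PC for $q\ge p/2$.* Suppose that the system is $q$-resilient, but some $\xi_0\ne0$ is shortened by no loop.

*Step 1: a bound on derivatives.* Let $\xi\in\mathcal O$. Lemma 3 gives $M\in\Sigma$ and $s\ne0$ with $M\xi_0=s\xi$. Since $\Sigma$ is open, the same $s$ works for all $\xi'$ near $\xi$. Hence $\|J_\omega\xi'\|\ge\|\xi_0\|/|s|$ for every loop $\omega$. By compactness, there is $c>0$ such that
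$$\|J_\omega\xi\|\ge c\|\xi\| \tag{11}$$
for all loops and all $\xi$ in a conical neighborhood of $E\setminus\{0\}$ inside $\mathcal O$.

Let $\pi$ be the projection onto $E$ along $F$. We claim that there are $\eta>0$ and $L\ge1$ such that, for the map $\Phi$ of any word,
$$\max\{\|e\|,\ \|D\Phi(x)e\|\}\le L\,\|\pi D\Phi(x)e\|\qquad\text{whenever } e\in E\text{ and } x,\Phi(x)\in B_\eta. \tag{12}$$

To see this, use (F3) to precede the word by one steering $0$ to $x$, and to follow it by one steering $\Phi(x)$ to $0$. The result is a loop with Jacobian $J=P_2\,D\Phi(x)\,P_1$, where $P_1$ and $P_2$ are close to $P$. Thus $D\Phi(x)e=P_2^{-1}JP_1^{-1}e$. For small $\eta$, (11) applies to $P_1^{-1}e$, so $\|D\Phi(x)e\|\ge\|e\|/C$. Moreover, $D\Phi(x)e$ lies in $P_2^{-1}\mathcal C$, whose angle with $F$ is uniformly positive. This proves (12).

*Step 2: the attack.* Split the sensors into two groups of size at most $q$. Take $\sigma=0$, and run two copies of the plant from $0$ and from $e\in E$, with $\|e\|=\delta$. Each group reports the output of one copy, and both copies receive the controller's input.

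Either copy could be the true plant, with the other group under attack. Both must therefore satisfy (4). Let $\Phi_j$ be the map of the first $jT$ inputs. Then $\Phi_j(0)$ and $\Phi_j(e)$ tend to $0$, and they stay in $B_\epsilon$, where $\epsilon=C\delta^\gamma$ is as small as we wish.

*Step 3: the copies cannot converge.* Define
$$\Omega_j=\{x\in E:\ \|x\|<\eta,\ \|\Phi_j(x)\|<\eta\},\qquad \psi_j(x)=\pi\big(\Phi_j(x)-\Phi_j(0)\big).$$
By (12), $\psi_j:\Omega_j\to E$ is a local diffeomorphism. When a path is lifted through $\psi_j$, both the lift and its image under $\Phi_j$ are at most $L$ times as long as the path.

For $\epsilon<\eta/2$, every segment from $0$ of length less than $r=\eta/(2L)$ therefore has a complete lift starting at $0$, because the lift stays in a compact subset of $\Omega_j$. These lifts define a continuous right inverse $\chi_j$ of $\psi_j$ on the open ball of radius $r$ in $E$, with
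$$\|\chi_j(z)\|\le L\|z\|,\qquad \|\Phi_j(\chi_j(z))-\Phi_j(0)\|\le L\|z\|. \tag{13}$$

We show by induction that $e=\chi_j(\psi_j(e))$. This is clear for $j=0$. If it holds for $j$, then $\Gamma(s)=\chi_j(s\psi_j(e))$, $0\le s\le1$, joins $0$ to $e$. By (13), both $\Gamma$ and $\Phi_j\circ\Gamma$ lie in $B_{C\epsilon}$. The next $T$ inputs belong to $U_0$, so $\Phi_{j+1}\circ\Gamma$ also lies in $B_{C\epsilon}$, with a larger constant independent of $j$.

For small $\epsilon$, it follows that $\Gamma\subset\Omega_{j+1}$ and $\|\psi_{j+1}\circ\Gamma\|<r$. The paths $\Gamma$ and $\chi_{j+1}\circ\psi_{j+1}\circ\Gamma$ are lifts of the same path from the same point, so they coincide. This completes the induction.

Now (13) gives $\delta=\|e\|\le L\|\psi_j(e)\|\to0$, a contradiction. ∎

*Necessity of UC for $q=p$.* Take $\sigma=0$, and let the attacker set every received signal to zero. The input sequence is then independent of $x_0$. By (4), the map $\Phi_k$ of its first $kT$ terms sends $B_\delta$ into $B_{\epsilon_k}$, where $\epsilon_k=C\delta^\gamma\rho^{\gamma k}$.

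The maps of words in $U_0^T$ have uniformly bounded derivatives of each order on $B_1$. Let $L\ge1$ bound their first derivatives. Choose $\ell\ge2$ so large that
$$\rho^{\gamma(1-1/\ell)}<\theta:=(2L)^{-1/\ell}.$$
For a unit vector $e$, put $c_k(s)=\Phi_k(\delta\theta^kse)$, $s\in[-1,1]$.

We claim that, for small $\delta$, $\sup\|c_k^{(\ell)}\|\le1$ for all $k$. This holds for the linear curve $c_0$. Suppose it holds for $k$, and let $\varphi$ be the map of the next $T$ inputs. The $\ell$-th derivative of $\varphi\circ c_k$ is $D\varphi\,c_k^{(\ell)}$ plus products of derivatives of $c_k$ of orders $1,\dots,\ell-1$, with bounded coefficients. By (1), its norm is at most $L+C\epsilon_0^{1/\ell}\le2L$. Since $c_{k+1}(s)=\varphi(c_k(\theta s))$ and $\theta^\ell=1/(2L)$, the claim follows.

Applying (1) once more,
$$\|D\Phi_k(0)e\|=\frac{\|c_k'(0)\|}{\delta\theta^k}\le\frac{C_\ell\,\epsilon_k^{1-1/\ell}}{\delta\theta^k}\longrightarrow0,$$
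uniformly in $e$. By (F3), we can steer $\Phi_k(0)$ to $0$ with a word of bounded Jacobian. For large $k$, the resulting loop has Jacobian of norm less than 1. This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

Under a $C^3$-small perturbation, the implicit function theorem gives a loop near the original 2-regular loop, and surjectivity of the derivative persists.

For density, first add a small cut-off linear map to make the linearization at $(0,0)$ controllable. For this plant and all nearby plants, every state in a fixed neighborhood of $0$ can be steered to $0$.

Let $D$ be the dimension of the space of polynomial maps of degree at most 2. Choose a word $\omega$ of $D$ distinct, small, nonzero inputs $u_t$. Consider
$$f_s(x,u)=f(x,u)+s\sum_t\chi_t(u)\,(u^1-u_t^1)\,Q_t(x).$$
Here $u^1$ is the first input coordinate, and $\chi_t$ and $Q_t$ are smooth and compactly supported. The function $\chi_t$ equals 1 near $u_t$ and vanishes near $0$ and near the other inputs. The maps $f(\cdot,u_t)$ are thus unchanged.

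The derivative of $j^2\varphi_\omega$ with respect to $u_t^1$ has the form $\alpha_t+s\beta_t$. The vector $\beta_t$ is an invertible linear function of the second-order Taylor polynomial of $Q_t$ at the $t$-th state of the trajectory. Choose the $Q_t$ so that the $\beta_t$ form a basis.

The determinant of the vectors $\alpha_t+s\beta_t$ is then a nonzero polynomial in $s$, so it is nonzero for arbitrarily small $s$. Append a word that returns the final state to $0$. Composition with a fixed local diffeomorphism preserves the rank, so we obtain a 2-regular loop. ∎

**Remark 1.** Excursions cannot be avoided in general. Suppose that $f(0,u)\ne0$ for $u\ne0$, and that $A=D_xf(0,0)$ has an eigenvalue outside the unit circle. If (4) held with $T=1$ and $\sigma=0$, the inputs would tend to zero uniformly as $\delta\to0$. The difference of two copies would then evolve by matrices close to $A$, and it would grow if started in the unstable subspace. So $T=1$ is impossible for $q\ge p/2$.

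**Remark 2.** Regularity cannot be dropped. The plant $f(x,u)=(x_2,\,-2x_1+u^1x_2+u^2)$ is PC, by the argument of Section VI with $u^1$ as the free coefficient. However, the area of the triangle formed by any three copies doubles at each step. It is therefore not 2-resilient when $p=3$.

**Remark 3.** The noise in [1] is Gaussian. If it has zero mean and covariances at most $s^2\,\mathrm{Id}$, a union bound shows that the noise bounds in (3) hold up to time $t$ with probability at least
$$1-2(n+p)(t+1)\,e^{-\sigma^2/(2(n+p)s^2)}.$$
On this event, our guarantees hold up to time $t$.

### F. Comparison with LTI Systems

For an LTI plant, the difference of two copies is $A^te$, whatever the input. If $A$ is Schur stable, no sensor is needed. Otherwise, the two-copy attack rules out every $q\ge p/2$. The middle case of Theorem 1 thus has no LTI counterpart. It arises because the input of a nonlinear plant also changes the Jacobians that act on differences of states.

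## VI. Case Study

Let $U=\mathbb R$ and $\mu(s)=3s+\sin s$, and consider
$$f(x,u)=\big(x_2,\ -\mu(x_1)+x_2^2+u\big). \tag{14}$$
We show that this plant needs exactly one honest sensor, for any $p\ge2$ sensors as in Section III.

*The plant is not UC and is incrementally unstable.* Each $f(\cdot,u)$ is a diffeomorphism of $\mathbb R^2$ with Jacobian determinant $\mu'(x_1)\ge2$. This excludes UC.

Fix the inputs, the noise and one trajectory. The initial states that are within distance $t$ of this trajectory at time $t$ have area at most $\pi t^22^{-t}$. By the Borel–Cantelli lemma, almost every other trajectory diverges from it. Thus (14) is incrementally unstable in the sense of [1].

*The plant is PC.* Trajectories from $0$ have the form $(z_{t-1},z_t)$, where $z_{-1}=z_0=0$ and $z_1,z_2,\dots$ are arbitrary. A nonzero variation $(\xi_{t-1},\xi_t)$ obeys
$$\xi_{t+1}=2z_t\xi_t-\mu'(z_{t-1})\,\xi_{t-1}.$$
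We have $\xi_t\ne0$ for $t=1$ or $t=2$. Choose $z_t$ so that $\xi_{t+1}=\epsilon>0$, and then $z_{t+1}$ so that $\xi_{t+2}=0$. Setting $z_{t+2}=z_{t+3}=0$ closes the loop, and the final variation has norm at most $4\epsilon$.

*The plant is regular.* Apply Lemma 1(a), with $N=2$, to the zero-input loop and to the family of loops
$$(0,0)\to(0,z)\to(z,0)\to(0,0),\qquad z\in\mathbb R.$$
Write the state as $(a,b)$, and let $\varphi_0=f(\cdot,0)$. The loop with parameter $z$ has map $\varphi_0\circ S_z\circ\varphi_0^2$, where
$$S_z(a,b)=\big(\mu^{-1}(\mu(z+a)-\mu(z)),\ b+2za\big).$$
Since $\varphi_0^*W=W$, the algebra $W$ contains the fields
$$(DS_z)^{-1}\partial_zS_z=\alpha_z(a)\,(\partial_a-2z\partial_b)+2a\,\partial_b,\qquad \alpha_z(a)=1-\frac{\mu'(z)}{\mu'(z+a)}.$$
Modulo cubic terms, $\alpha_0=\alpha_{2\pi}=-a^2/8$ and $\alpha_\pi=a^2/4$, while $\alpha_{\pi/2}$ has linear term $-a/3$. These four fields span $a\partial_a$, $a\partial_b$, $a^2\partial_a$ and $a^2\partial_b$.

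The linear part of $\varphi_0$ exchanges the axes. Pulling back by $\varphi_0$ therefore gives $b^2\partial_a$ and $b^2\partial_b$, as well as $b\partial_a$ and $b\partial_b$ up to quadratic terms. The remaining quadratic fields follow from
$$[a\partial_b,\,b^2\partial_b]=2ab\,\partial_b,\qquad [a\partial_b,\,b^2\partial_a]=2ab\,\partial_a-b^2\partial_b .$$
Hence $W=\mathfrak g_2$. The derivative of the endpoint with respect to the last two inputs is invertible, so the product given by Lemma 1(a) is 2-regular.

By Theorem 1, one honest reading per step is enough for (14), even when its position is unknown and changes arbitrarily. The linearization of (14), with eigenvalues $\pm2i$, is not resilient for any $q\ge p/2$.

*All three cases are robust.* Regularity, the bound $\det D_xf>1$, and PC persist under uniformly $C^3$-small perturbations of (14). For PC, finitely many of the loops above suffice, and each persists by adjusting its last two inputs. Similarly, plants near $f=x/2+(0,u)$ are UC, and plants near $f=2x+(0,u)$ are not PC. With Theorem 2, each case of Theorem 1 therefore occurs on a nonempty open set of planar single-input plants.

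## VII. Conclusion and Future Work

We have classified an open and dense set of smooth plants with invertible state Jacobian by their resiliency to sensor attacks, in the local, stroboscopic sense of Definition 3. Such a plant needs no honest sensor, one honest sensor, or an honest majority, and the Jacobians of its loops decide which. In particular, incremental instability, which makes a plant vulnerable when all sensors are compromised, can coexist with resiliency to attacks on all sensors but one.

Several questions remain. Our period $T$, radius $\delta_0$ and exponent $\gamma$ depend on $p$ and have not been optimized. Under state constraints, we have shown that PC within the safe set is sufficient, but not that it is necessary. Finally, the theorem does not cover structured plants that fail the rank condition, including those with constant Jacobian determinant, such as the exactly sampled pendulum of [1].

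## References

[1] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217, 2022.

[2] A. Khazraei and M. Pajic, "Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks," arXiv:2310.04516, 2023.

[3] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] M. S. Chong, H. Sandberg, and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," arXiv:2008.12697, 2020.

[6] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," arXiv:2409.08413, 2024.

[7] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Secure safety filter design for sampled-data nonlinear systems under sensor spoofing attacks," arXiv:2505.06842, 2025.

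[8] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM J. Control Optim.*, vol. 58, 2020.

[9] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[10] D. P. Stanford and J. M. Urbano, "Some convergence properties of matrix sets," *SIAM J. Matrix Anal. Appl.*, vol. 15, 1994.

[11] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[12] P. Kergin, "A natural interpolation of $C^K$ functions," *J. Approx. Theory*, vol. 29, 1980.

[13] S. Gonchenko, D. Turaev, and L. Shilnikov, "Homoclinic tangencies of arbitrarily high orders in conservative and dissipative two-dimensional maps," *Nonlinearity*, vol. 20, 2007.

[14] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

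[15] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[16] S. Sternberg, "On the structure of local homeomorphisms of Euclidean $n$-space, II," *Amer. J. Math.*, vol. 80, 1958.
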